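\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CWC}{\mathrm{CWC}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\val}{\mathrm{val}}

\title{Tight Bounds on Revising a Minimal Consistent\\ Feature Subset under Record Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency-based feature selection looks for an inclusion-minimal set of features that determines the class of every training record. Wakiyama, I and Sakamoto showed how to outsource one run of the elimination algorithm CWC under fully homomorphic encryption. When records keep arriving, the selection has to be revised, and this paper determines how often. We consider $k$ binary features and a worst-case stream of unrestricted length, fixed before any random choice is made. Every deterministic strategy can be forced to make $2^k-1$ revisions. Shuffling the features once lowers the worst-case expectation for CWC to exactly $\sum_{j=1}^k\binom kj/j!=e^{(2+o(1))\sqrt k}$. Even a fresh shuffle for every run leaves $\Omega(n)$ revisions on some streams of $n=\Theta(k^c)$ records, for each fixed positive integer $c$. The optimum over all randomized strategies is $(1+o(1))k\ln k$ expected revisions, and it is $\Theta(k^2)$ when every added or dropped feature is counted. The lower bounds hold for unlimited computing power. The matching strategies run CWC in adaptively chosen orders, and our method of choosing these orders takes exponential time or more.
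\end{abstract}

\section{Introduction}

Feature selection reduces a wide table of observations to the few columns that a model needs. Under the consistency criterion, a set of features is acceptable if no two records of different classes agree on all of them. The task is to find an acceptable set from which nothing can be dropped. The algorithm CWC~\cite{Shin2011,Shin2017} does this by examining the features in some order and discarding each one that is dispensable at that moment.

Wakiyama, I and Sakamoto~\cite{WIS2025} made this computation available to a data owner who does not trust the analyst. Their protocol simulates CWC on $n$ encrypted records with $k$ features, using $O(kn\log^3n)$ operations of fully homomorphic encryption (FHE) and a single round of communication. These guarantees concern a fixed dataset.

Suppose now that the owner goes on collecting records. A table lookup tells her whether a new record contradicts the selected features. If it does not, the selection is still consistent and still minimal, and nothing needs to be done. If it does, she needs a new selection, and any model trained on the old features must be rebuilt. We call a change of the selection a \emph{revision}. When the protocol is used in this way, each revision costs one more run and one more round. A faster circuit for a single run does not reduce their number.

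The only freedom in CWC is the order of the features, which the owner controls by permuting the columns before encryption. It is noted in~\cite{WIS2025} that the order has a strong influence on the output. We ask how far the choice of order can reduce the number of revisions. Every minimal consistent set is the output of CWC for some order, so the question covers all algorithms for the problem.

Minimality is what makes the question difficult. Without it, one could keep adding features and revise at most $k$ times. With it, an added feature may make earlier ones redundant. These must be dropped, although later records may need them again. As the data grow, old solutions disappear and new ones appear.

\section{Related Works and Our Contributions}

CWC was first run on ciphertexts by Ono et al.~\cite{Ono2022}, and~\cite{WIS2025} reduced the cost from quadratic to nearly linear in $n$. In rough set theory, minimal consistent sets are called reducts~\cite{Pawlak1991}. Incremental methods such as~\cite{Liang2014} aim to shorten the time for updating a reduct. We are not aware of earlier tight bounds on the number of updates that are unavoidable.

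The closest theoretical results concern recourse. Censor-Hillel, Haramaty and Karnin~\cite{CHK2016} proved that the random-order greedy maximal independent set of a graph changes in $O(1)$ vertices per update, in expectation. See~\cite{Blelloch2026} for recent work on batches of updates. The features discarded by CWC form a greedy maximal independent set of a hypergraph. Bounds per update grow with the length of the stream, whereas our main bounds depend on $k$ alone. Online and dynamic set cover algorithms~\cite{Alon2009,Gupta2017} control the size of a solution, but do not require inclusion-minimality.

Table~\ref{tab:results} lists our results on revisions. We also prove the following.
\begin{itemize}
\item For every fixed positive integer $c$, both shuffled versions of CWC make $\Omega(n)$ expected revisions on some stream of $n=\Theta(k^c)$ records (Theorem~\ref{th:reshuffle}). The optimum for streams of at most $n$ records is $\Theta(\min\{n,k\log k\})$ (Theorems~\ref{th:flat} and~\ref{th:lower}).
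\item For streams of unrestricted length, the optimal expected number of added and dropped features is $\Theta(k^2)$. One strategy attains this together with $O(k\log k)$ revisions (Theorems~\ref{th:tree} and~\ref{th:lower}).
\item A deterministic polynomial-time strategy adds and drops $O(n^{3/2}\log n)$ features in total, while CWC in a fixed order can need $\Omega(n^2)$ (Theorem~\ref{th:wide}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Expected revisions on a worst-case stream of unrestricted length, fixed in advance. Running time is not restricted.}
\label{tab:results}
\begin{tabular}{lll}
\hline
\textbf{Choice of order} & \textbf{Revisions} & \textbf{Reference}\\
\hline
Any deterministic rule & $\ge 2^k-1$ & Theorem~\ref{th:det}\\
Shuffled once & $\sum_{j=1}^k\binom kj/j!=e^{(2+o(1))\sqrt k}$ & Theorem~\ref{th:once}\\
Reshuffled for every run & $\ge 2^{\Omega(k^{1/4})}$ & Theorem~\ref{th:reshuffle}\\
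Proposed & $\le k\ln k+O(k\log\log k)$ & Theorem~\ref{th:flat}\\
Any randomized rule & $\ge k\ln k-k$ & Theorem~\ref{th:lower}\\
Best order in hindsight & $\le k$ & Lemma~\ref{lem:steady}\\
\hline
\end{tabular}
\end{table}

Several ingredients come from other areas. The recurrence in Theorem~\ref{th:once} is the one known from the random-facet pivoting rule on cubes~\cite{Gartner2002}; see also~\cite{Kalai1992,MSW1996}. Its solution is the expected number of increasing subsequences of a random permutation~\cite{LP1981}. Groups with staggered thresholds, used in Theorem~\ref{th:reshuffle}(b), go back to Karp, Upfal and Wigderson~\cite{KUW1988}. Our upper bounds use multiplicative weights~\cite{LW1994} with the switching rule of~\cite{GVW2010}, combined along a tree as for metrical task systems~\cite{BBBT1997}. The harmonic-sum argument in Theorem~\ref{th:lower} is familiar from online algorithms~\cite{BLS1992}. Theorem~\ref{th:wide} is an application of the witness-set bound of~\cite{KLRS1996}. The step that makes multiplicative weights applicable is Lemma~\ref{lem:steady}: every stream has an order in which CWC never gives up a selected feature.

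\section{Preliminaries}

\subsection{Consistency-Based Feature Selection}

Let $F=\{f_1,\ldots,f_k\}$ with $k\ge2$. A record consists of a vector in $\{0,1\}^F$ and a class in $\{0,1\}$. We assume that records with equal vectors have equal classes. For two records of different classes, the set of features on which they differ is called a \emph{conflict}. A set $S\subseteq F$ is \emph{consistent} for a dataset $D$ if it meets every conflict of $D$. It is \emph{minimal} if, in addition, none of its proper subsets is consistent.

Algorithm~\ref{alg:cwc} returns a minimal consistent set, denoted $\CWC_\pi(D)$. Conversely, any minimal consistent set is returned when its features are placed last in the order $\pi$.

\begin{algorithm}[H]
\caption{CWC~\cite{Shin2011} in the order $\pi$}
\label{alg:cwc}
\begin{algorithmic}[1]
\STATE $S\leftarrow F$;
\FOR{each feature $f$, in the order $\pi$}
\IF{$S\setminus\{f\}$ is consistent for $D$}
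\STATE $S\leftarrow S\setminus\{f\}$;
\ENDIF
\ENDFOR
\RETURN $S$;
\end{algorithmic}
\end{algorithm}

\subsection{Selection on a Growing Dataset}

A \emph{stream} is a sequence of records $d_1,\ldots,d_n$, and $D_t$ denotes its first $t$ records. A \emph{strategy} starts with $S_0=\emptyset$. After seeing $d_t$, it outputs a minimal consistent set $S_t$ for $D_t$. It knows neither $n$ nor the later records. It may be randomized, and the stream does not depend on its random choices. We measure
\[
\text{revisions}=|\{t:S_t\ne S_{t-1}\}|,\qquad
\text{changes}=\sum_{t=1}^n|S_t\mathbin{\triangle}S_{t-1}|.
\]
In Table~\ref{tab:example}, the order $(f_1,f_2)$ gives three revisions and four changes. The opposite order gives two of each.

\begin{table}[ht]
\centering
\caption{A stream and the output of CWC after each record.}
\label{tab:example}
\begin{tabular}{cccccc}
\hline
Record & $f_1$ & $f_2$ & Class & Order $(f_1,f_2)$ & Order $(f_2,f_1)$\\
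\hline
$d_1$ & 0 & 0 & 0 & $\emptyset$ & $\emptyset$\\
$d_2$ & 1 & 1 & 1 & $\{f_2\}$ & $\{f_1\}$\\
$d_3$ & 1 & 0 & 1 & $\{f_1\}$ & $\{f_1\}$\\
$d_4$ & 0 & 1 & 1 & $\{f_1,f_2\}$ & $\{f_1,f_2\}$\\
\hline
\end{tabular}
\end{table}

Except in Theorem~\ref{th:wide}, the streams that we construct begin with the zero vector in class $0$. To \emph{present} a nonempty set $E\subseteq F$ is to append its indicator vector in class $1$. This creates the conflict $E$ and no other.

\begin{lemma}\label{lem:stay}
If $s\le t$ and $\CWC_\pi(D_s)$ is consistent for $D_t$, then $\CWC_\pi(D_t)=\CWC_\pi(D_s)$.
\end{lemma}
\begin{proof}
Consider the sets tested in the run on $D_s$. Those that passed contain the output, so they pass for $D_t$. Those that failed also fail for $D_t$. The two runs are therefore identical.
\end{proof}

In particular, CWC in a fixed order never returns to an earlier output. Its number of revisions is one less than its number of distinct outputs.

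\section{Method}

\subsection{Weighted Sampling with Rare Switches}

We first recall the sampling rule of~\cite{GVW2010} in the form that we need. There are $N$ \emph{experts}. At step $t$, a living expert $v$ either dies permanently or incurs a loss $\ell_t(v)\in[0,1]$. Deaths and losses are determined by $d_1,\ldots,d_t$.

Fix $0<\varepsilon<1$ and put $w_0(v)=1$. Let $w_t(v)=(1-\varepsilon\ell_t(v))w_{t-1}(v)$ if $v$ is alive after step $t$, and $w_t(v)=0$ otherwise. Write $W_t=\sum_vw_t(v)$ and $p_t=w_t/W_t$. The rule draws $v_0$ uniformly. At step $t$ it keeps $v_t=v_{t-1}$ with probability $w_t(v_{t-1})/w_{t-1}(v_{t-1})$. Otherwise it \emph{redraws} $v_t$ from $p_t$.

\begin{lemma}\label{lem:hedge}
Suppose that some expert is alive after step $n$ and has total loss at most $\Lambda$. Then $v_t$ has distribution $p_t$ for $t\le n$. The probability $\rho_t$ of a redraw at step $t$ satisfies
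\begin{align}
\rho_t&=\sum_{v\text{ dies at }t}p_{t-1}(v)+\varepsilon\sum_{v\text{ alive after }t}p_{t-1}(v)\ell_t(v),\label{eq:rho}\\
\sum_{t=1}^n\rho_t&\le\ln N+\Lambda\ln\frac1{1-\varepsilon}.\label{eq:sum}
\end{align}
\end{lemma}
\begin{proof}
If $v_{t-1}$ has distribution $p_{t-1}$, then $\rho_t=1-W_t/W_{t-1}$, which is~\eqref{eq:rho}. Moreover,
\[
\Pr[v_t=v]=\frac{w_t(v)}{W_{t-1}}+\rho_t\frac{w_t(v)}{W_t}=p_t(v).
\]
Since $\rho_t\le\ln(W_{t-1}/W_t)$, the sum in~\eqref{eq:sum} is at most $\ln(N/W_n)$. Finally, $1-\varepsilon\ell\ge(1-\varepsilon)^\ell$ for $\ell\in[0,1]$, so $W_n\ge(1-\varepsilon)^\Lambda$.
\end{proof}

\subsection{Naive Strategies for Repeating CWC}

One natural choice is to keep a fixed order. Another is to sort the features by a relevance score computed from the current data. Both fall under the next observation.

\begin{theorem}\label{th:det}
For every deterministic strategy and every $1\le n\le2^k$, some stream of $n$ records causes $n-1$ revisions. A strategy that revises only when its set becomes inconsistent makes at most $2^k-1$ revisions on any stream.
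\end{theorem}
\begin{proof}
After the first record, all $2^k$ sets are consistent. While at least two sets are consistent, the minimal set $S_t$ differs from $F$, and we present $F\setminus S_t$. The sets that miss this conflict are the subsets of $S_t$, of which only $S_t$ was consistent. Thus each record forces a revision and eliminates exactly one consistent set. As the strategy is deterministic, this stream can be fixed in advance. For the second claim, note that an inconsistent set stays inconsistent.
\end{proof}

Randomness is therefore necessary for any improvement. The cheapest way to introduce it is to shuffle the columns once. Its effect can be computed exactly. Put
\[
b_k=\sum_{j=0}^k\binom kj\frac1{j!}.
\]
We have $b_k\le\sum_jk^j/(j!)^2\le e^{2\sqrt k}$, and the term $j=\lfloor\sqrt k\rfloor$ shows that $b_k=e^{(2+o(1))\sqrt k}$. Also,
\begin{equation}\label{eq:b}
b_k-b_{k-1}=\sum_{j\ge1}\binom{k-1}{j-1}\frac1{j!}
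=\frac1k\sum_{i\ge0}\binom k{i+1}\frac1{i!}
=\frac1k\sum_{m=0}^{k-1}b_m.
\end{equation}

\begin{theorem}\label{th:once}
Let CWC use one uniformly random order throughout. The maximum over all streams of its expected number of revisions is exactly $b_k-1$, and a stream of $2^k$ records attains it. No other distribution of an order chosen in advance has a smaller maximum.
\end{theorem}
\begin{proof}
Call $R\subseteq F$ \emph{removable} if $F\setminus R$ is consistent. The removable sets form a decreasing sequence of nonempty families $\mathcal R_t$, each closed under taking subsets. CWC builds its set of discarded features greedily within $\mathcal R_t$.

For the upper bound, we show that every such sequence on $k$ elements has at most $b_k$ distinct greedy sets in expectation. We use induction, starting from $b_0=1$. Name the elements $e_1,\ldots,e_k$ so that $\{e_j\}\notin\mathcal R_t$ implies $\{e_i\}\notin\mathcal R_t$ for all $i>j$. Condition on $e_j$ being first in the order.

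While $\{e_j\}\in\mathcal R_t$, the greedy set consists of $e_j$ and the greedy set of the family $\{R:e_j\notin R,\ R\cup\{e_j\}\in\mathcal R_t\}$. This period contributes at most $b_{k-1}$ sets in expectation. Afterwards, all members of $\mathcal R_t$ lie in $\{e_1,\ldots,e_{j-1}\}$, so the remaining period contributes at most $b_{j-1}$. The induction hypothesis applies because both periods are determined by $j$, and the other elements are in uniformly random order. Averaging over $j$ and using~\eqref{eq:b} gives the bound $b_k$.

For the lower bound, identify $f_i$ with $i$ and let $\val(R)=\sum_{i\in R}2^{k-i}$. Present all nonempty sets in decreasing order of value. For every $R$, there is then a moment at which the removable sets are exactly those of value at most $\val(R)$.

Let $\pos(i)$ be the position of $i$ in the order. Take any increasing subsequence, that is, indices $i_1<\cdots<i_j$ with $\pos(i_1)<\cdots<\pos(i_j)$, where $j=0$ is allowed. Define
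\[
R=\{i:\ i_a\le i\text{ and }\pos(i)\le\pos(i_a)\text{ for some }a\}.
\]
Suppose that $v\notin R$, $u\in R$ and $u<v$. Some $a$ satisfies $i_a\le u$ and $\pos(u)\le\pos(i_a)$. Since $v\notin R$, we have $\pos(i_a)<\pos(v)$. Hence $u$ is examined before $v$.

Now run CWC at the moment associated with $R$. By induction along the order, it discards exactly the members of $R$. Indeed, every subset of $R$ is removable. When $v\notin R$ is examined, all $u\in R$ with $u<v$ have been discarded, and together with $v$ they have value greater than $\val(R)$.

The indices $i_a$ are exactly the members of $R$ whose position exceeds that of every smaller member. Different increasing subsequences therefore give different outputs. Their expected number is $\sum_j\binom kj/j!=b_k$.

Finally, let the order have any distribution, and rename the features of this stream uniformly at random. Relative to the new names the order is uniform. Some renaming therefore gives at least $b_k-1$ expected revisions.
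\end{proof}

This leaves two hopes for shuffling. The stream above is exponentially long, and the owner could also \emph{reshuffle}, that is, draw a new uniform order whenever her set becomes inconsistent. The next construction shows the limits of both.

Choose disjoint \emph{groups} $G_{i,x}\subseteq F$ for levels $1\le i\le L$ and indices $1\le x\le T$. Each group has a nonempty family of nonempty subsets, called its \emph{bundles}. A bundle is \emph{finished} when CWC examines its last feature. An order is \emph{layered} if every group has a bundle that is finished before any bundle of a higher level.

Consider the tree whose nodes are the sequences $(x_1,\ldots,x_j)$ over $\{1,\ldots,T\}$ with $j\le L$. Process the nodes other than the root in postorder, taking children in increasing order. At $(x_1,\ldots,x_j)$, present every union $B_1\cup\cdots\cup B_j$ in which $B_i$ is a bundle of $G_{i,x_i}$.

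\begin{lemma}\label{lem:layer}
Suppose that a uniform order fails to be layered with probability at most $T^{-L}/2$. On the stream above, CWC makes at least $T^L/2$ expected revisions, whether it is shuffled once or reshuffled.
\end{lemma}
\begin{proof}
Run CWC in a layered order just before a leaf $x=(x_1,\ldots,x_L)$ is processed. Let $B_i$ be a bundle of $G_{i,x_i}$ that is finished first. We claim that all of $B_1\cup\cdots\cup B_L$ is discarded.

Suppose that $f\in B_i$ is kept. Then some conflict $E\ni f$ has all its other features discarded before $f$ is examined. It was presented at a node $y=(y_1,\ldots,y_j)$ with $j\ge i$ and $y_i=x_i$. If $j>i$, a bundle of level $j$ is finished before $B_i$, which is impossible in a layered order. Thus $j=i$.

Since $y$ was processed before $x$, it is not a prefix of $x$. At the first index $h$ where they differ, we have $y_h<x_h$ and $h<i$. The node $(y_1,\ldots,y_h)$ has therefore been processed too. So the first $h$ bundles of $E$ form a conflict inside $E\setminus\{f\}$. CWC never discards a whole conflict, and the claim follows.

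By Lemma~\ref{lem:stay}, both strategies always hold the output of CWC on the current data in the order drawn most recently. If all drawn orders are layered, the claim gives a revision at each of the $T^L$ leaves, because $B_1\cup\cdots\cup B_L$ is presented there.

Draw the sequence of orders in advance. With probability at least $1/2$, its first $T^L$ members are layered. In that event there are at least $T^L$ revisions, since a run with fewer would use only layered orders.
\end{proof}

\begin{theorem}\label{th:reshuffle}
The following hold for CWC shuffled once and for reshuffled CWC.
\begin{enumerate}
\item[(a)] For every fixed integer $c\ge1$ and all large $k$, some stream of $n=\Theta(k^c)$ records causes $\Omega(n)$ expected revisions. The constants depend on $c$.
\item[(b)] Some stream causes $2^{\Omega(k^{1/4})}$ expected revisions.
\end{enumerate}
\end{theorem}
\begin{proof}
Generate the order by giving each feature an independent uniform time in $[0,1]$. Features outside the groups occur in no conflict and can be ignored.

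(a) Put $L=2c$, $T=\lceil\sqrt k\rceil$, $q=\lfloor k^{1/(4L)}\rfloor$ and $w=8L(c+2)$. A group of level $i$ consists of $w$ disjoint bundles of size $q^i$. This uses at most $LTwk^{1/4}\le k$ features when $k$ is large.

Let $\theta_i=1-q^{-i-1/2}$. A bundle of level $i$ is unfinished at time $\theta_i$ with probability at most $q^{-1/2}$. All bundles of a given group of level $i$ are thus unfinished then with probability at most $q^{-w/2}=O(k^{-c-2})$. A bundle of a higher level is finished by time $\theta_i$ with probability at most $\theta_i^{q^{i+1}}\le e^{-\sqrt q}$. Hence the order fails to be layered with probability at most
\[
kq^{-w/2}+Lke^{-\sqrt q}=O(k^{-c-1}).
\]
As $T^L=\Theta(k^c)$, Lemma~\ref{lem:layer} applies for large $k$. The stream has $1+\sum_{j=1}^L(Tw)^j=\Theta(k^c)$ records.

(b) Put $T=2$ and give each group $M=8(L+1)^3$ features. Take the largest $L$ with $2LM\le k$, so that $L=\Theta(k^{1/4})$. The bundles of a group of level $i$ are all its subsets of size $iM/(L+1)$.

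Let $\theta_i=(i+1/2)/(L+1)$. The order is layered if, for every group and every $i$, the number of its features examined by time $\theta_i$ differs from $\theta_iM$ by less than $M/(2(L+1))$. By Hoeffding's inequality, this fails with probability at most $4L^2e^{-4(L+1)}\le2^{-L}/2$. Lemma~\ref{lem:layer} gives at least $2^{L-1}$ expected revisions.
\end{proof}

\subsection{Improved Choice of the Feature Order}

For an order $\pi$, let $S_t^\pi$ be the set of features in the shortest suffix of $\pi$ that is consistent for $D_t$. Clearly $S_{t-1}^\pi\subseteq S_t^\pi$. Call $\pi$ \emph{steady at time $t$} if $S_s^\pi$ is minimal for $D_s$ for every $s\le t$.

If $\pi$ is steady at time $t$, then $\CWC_\pi(D_t)=S_t^\pi$, since CWC discards everything before this suffix and nothing inside it. So CWC in a steady order has only ever added features. All orders are steady at time $0$, and an order that stops being steady never becomes steady again.

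\begin{lemma}\label{lem:steady}
For every stream, some order is steady at all times. CWC in that order makes at most $k$ changes.
\end{lemma}
\begin{proof}
Choose a minimal consistent set $S_n$ for $D_n$. Going backwards, $S_t$ is consistent for $D_{t-1}$, so it contains a minimal consistent set $S_{t-1}$ for $D_{t-1}$. This gives a chain $\emptyset=S_0\subseteq\cdots\subseteq S_n$. List the features in the order
\[
F\setminus S_n,\quad S_n\setminus S_{n-1},\quad\ldots,\quad S_1\setminus S_0.
\]
Each $S_t$ is a consistent suffix for $D_t$, and by minimality it is the shortest one.
\end{proof}

Algorithm~\ref{alg:flat} searches for such an order online, with the $k!$ orders as experts. It penalizes an order whenever its suffix grows. This prevents it from paying up to $k$ revisions for each order that it tries.

\begin{algorithm}[H]
\caption{CWC with weighted reordering}
\label{alg:flat}
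\begin{algorithmic}[1]
\REQUIRE A stream and a parameter $0<\varepsilon<1$;
\ENSURE A minimal consistent set after each record;
\STATE give every order weight $1$ and draw $\pi$ uniformly;
\FOR{$t=1,2,\ldots$}
\STATE give weight $0$ to every order that is not steady at time $t$;
\STATE multiply the weight of every order $\sigma$ with $S_t^\sigma\ne S_{t-1}^\sigma$ by $1-\varepsilon$;
\STATE keep $\pi$ with probability equal to its new weight divided by its old weight, and otherwise redraw it in proportion to the new weights;
\STATE output $S_t^\pi=\CWC_\pi(D_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:flat}
Let $k\ge3$ and $\varepsilon=1-1/\ln k$. On every stream, Algorithm~\ref{alg:flat} makes at most $k\ln k+O(k\log\log k)$ revisions in expectation.
\end{theorem}
\begin{proof}
The algorithm is the rule of Lemma~\ref{lem:hedge}. An order dies when it stops being steady, and otherwise incurs loss $1$ exactly when its suffix grows. By Lemma~\ref{lem:steady}, we can take $\Lambda=k$.

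If the current order neither dies nor incurs a loss, it is kept and the output is unchanged. By~\eqref{eq:rho}, a revision at step $t$ therefore has probability at most $\rho_t/\varepsilon$. By~\eqref{eq:sum}, the expected total is at most
\[
\frac{\ln k!+k\ln\ln k}{1-1/\ln k}\le k\ln k+O(k\log\log k).\qedhere
\]
\end{proof}

A redraw may replace the whole selected set, so this gives only $O(k^2\log k)$ changes. To remove the logarithm, we group similar orders together and arrange for most switches to stay within a small group.

\begin{theorem}\label{th:tree}
There is a randomized strategy that makes $O(k\log k)$ expected revisions and $O(k^2)$ expected changes on every stream. No bound on its running time is claimed.
\end{theorem}
\begin{proof}
Put $m=\lceil\log_2k\rceil$, $h=\lceil\log_2m\rceil$ and $\Delta_i=2^{m-i}$ for $0\le i\le h$. Let $\beta=\Delta_h=\Theta(k/\log k)$. Define the \emph{cost} of a step from $S$ to $S'$ to be $0$ if $S=S'$, and $|S\setminus S'|+\beta$ otherwise. A run of total cost $Q$ has at most $Q/\beta$ revisions. It has at most $2Q+k$ changes, because additions outnumber removals by at most $k$. It therefore suffices to obtain expected cost $O(k^2)$.

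\emph{A tree of orders.} Cut an order into consecutive blocks of $\Delta_i$ positions, the last of which may be shorter. Two orders lie in the same \emph{cluster of level $i$} if their corresponding blocks are equal as sets. There is one cluster of level $0$.

For $i<h$, the children of a cluster are the clusters of level $i+1$ inside it. There are at most $N_i=2^k$ of them, since a child specifies for each feature which half of its block it occupies. The children of a cluster of level $h$ are its individual orders, at most $N_h=k!$ in number. We regard these as clusters of level $h+1$.

Let $\pi$ and $\sigma$ share a cluster of level $i\le h$. Let $B$ be the last block whose union with all later blocks is consistent for $D_{t-1}$. Both $S_{t-1}^\pi$ and $S_{t-1}^\sigma$ contain all later blocks and avoid all earlier ones. Hence
\[
|S_{t-1}^\pi\setminus S_t^\sigma|\le|S_{t-1}^\pi\setminus S_{t-1}^\sigma|\le|B|\le\Delta_i.
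\]
Every step between orders of this cluster thus costs at most $2\Delta_i$.

\emph{A strategy for each cluster.} A cluster is alive while it contains a steady order. We define for every cluster a strategy that, while the cluster is alive, holds one of its steady orders $\pi$ and outputs $S_t^\pi$. We also find a bound $Q_i$ on its expected cost over this period, valid for all streams and all clusters of level $i$. A single order holds itself, so we can take $Q_{h+1}=k\beta$.

A cluster of level $i\le h$ runs the strategies of all its children and follows one of them. Let $c_t(v)$ be the expected cost at step $t$ of a child $v$ that is alive after that step. This number is determined by $d_1,\ldots,d_t$. Choose the child to follow by the rule of Lemma~\ref{lem:hedge}, with a parameter $\varepsilon_i\le1/2$ and losses $\ell_t(v)=c_t(v)/(2\Delta_i)\in[0,1]$. The rule uses its own random bits, so its choices are independent of those made by the children.

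A step with a redraw costs at most $2\Delta_i$. Any other step costs what the followed child pays. By independence and~\eqref{eq:rho}, the expected cost of step $t$ is at most
\[
2\Delta_i\rho_t+\sum_{v\text{ alive after }t}p_{t-1}(v)c_t(v)
\le2\Delta_i\Bigl(1+\frac1{\varepsilon_i}\Bigr)\rho_t.
\]
Some child lives as long as the cluster does, and its total loss is at most $Q_{i+1}/(2\Delta_i)$. For $\varepsilon\le1/2$ we have
\[
\Bigl(1+\frac1\varepsilon\Bigr)\ln\frac1{1-\varepsilon}\le\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon.
\]
Applying~\eqref{eq:sum} over the lifetime of the cluster, we can therefore take
\[
Q_i=\frac{4\Delta_i\ln N_i}{\varepsilon_i}+(1+4\varepsilon_i)Q_{i+1}.
\]

\emph{Parameters.} With $\varepsilon_h=1/2$ we obtain $Q_h\le8\beta k\ln k+3k\beta=O(k^2)$. For $i<h$, let $\varepsilon_i=2^{-1-i/2}$. Since $\Delta_i\le2k/2^i$, the first term of $Q_i$ is at most $16k^22^{-i/2}$. These terms sum to $O(k^2)$, and $\prod_{i<h}(1+4\varepsilon_i)$ is bounded by an absolute constant. Thus $Q_0=O(k^2)$. By Lemma~\ref{lem:steady}, the cluster of level $0$ is alive throughout the stream.
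\end{proof}

\subsection{A Polynomial-Time Strategy for Wide Data}

When $n$ is comparable to $k$, a bound of $O(k^2)$ changes is trivial. A simple repair rule does better in this range. If the record $d_t$ makes the current set inconsistent, the rule adds features that distinguish $d_t$ from all earlier records. It chooses them by the greedy set cover algorithm, which uses at most $1+\ln n$ times the minimum number~\cite{Chvatal1979}. It then runs CWC on the enlarged set. Such features exist, because a repeated vector creates no new conflict.

\begin{theorem}\label{th:wide}
The repair rule runs in deterministic polynomial time and makes $O(n^{3/2}\log n)$ changes on every stream of $n$ records. For every $m\ge1$ and every fixed order on $k=2m$ features, CWC makes at least $2n^2/9$ changes on some stream of $n=3m$ records.
\end{theorem}
\begin{proof}
For each distinct vector $x$ in the stream, let $\omega(x)$ be the least number of features that distinguish it from all the other vectors. Kushilevitz et al.~\cite{KLRS1996} showed that $\sum_x\omega(x)=O(n^{3/2})$. We recall the argument.

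Let $s=\lceil\sqrt n\rceil$. Any $s$ distinct vectors are separated from each other by at most $s-1$ features. One of them agrees on these features with at most $n/s$ vectors of the stream. That vector has $\omega(x)\le s-1+n/s\le2\sqrt n$. So fewer than $s$ vectors have $\omega(x)>2\sqrt n$. As $\omega(x)<n$ always holds, the sum is at most $3n^{3/2}$.

Each vector causes at most one repair, which adds at most $(1+\ln n)\omega(x)$ features. Removals do not outnumber additions, and the first claim follows.

For the second claim, name the features $u_1,\ldots,u_m,v_1,\ldots,v_m$ in the order used by CWC. Begin with the indicator vectors of $\{v_1\},\ldots,\{v_m\}$ in class $0$. For $i=1,\ldots,m$, append those of $\{u_i\}$ and $\{u_i,v_1\}$ in class $1$. The first creates the conflicts $\{u_i,v_j\}$, so CWC discards $u_i$ and keeps every $v_j$. After the second, the only minimal consistent set is $\{u_1,\ldots,u_i\}$. Each pair of records thus causes at least $2m$ changes.
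\end{proof}

\section{Optimality Results}

We now show that the leading term of Theorem~\ref{th:flat} and both orders of growth in Theorem~\ref{th:tree} are best possible. No restriction is placed on time, memory or interaction with an analyst.

\begin{theorem}\label{th:lower}
For every randomized strategy, the following hold.
\begin{enumerate}
\item[(a)] Some stream of $1+k(k+1)/2$ records causes at least $k\ln k-k$ expected revisions.
\item[(b)] For every $n\ge2$, some stream of at most $n$ records causes at least $\frac12\min\{n-1,\log_2k!\}$ expected revisions.
\item[(c)] Some stream of at most $2^k$ records causes at least $\lfloor k/64\rfloor\,k/8$ expected changes.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we draw a random stream independently of the strategy and bound the expectation. Some fixed stream then satisfies the same bound.

(a) The stream has $k$ phases. Between phases there is a set $P$, initially empty, such that $\{f\}$ is a conflict for every $f\in P$ and every conflict meets $P$. Thus $P$ is the only minimal consistent set.

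Let $j=|F\setminus P|$. The phase presents $A_j=F\setminus P$ and then $A_{j-1},\ldots,A_1$, each obtained from the preceding set by deleting a uniformly random element. It ends by adding the element of $A_1$ to $P$.

After $A_i$ is presented, the minimal consistent sets are exactly the sets $P\cup\{f\}$ with $f\in A_i$. So $A_j$ forces a revision. For $i\ge2$, the feature of $A_i$ held by the strategy is deleted next with probability $1/i$. The phase therefore causes at least $1+1/2+\cdots+1/j\ge\ln j$ expected revisions. The total is at least $\ln k!\ge k\ln k-k$.

(b) Use the same phases, but pass from a set $A$ to a uniformly random subset of size $\lfloor|A|/2\rfloor$, until one element remains. Every presented set now forces a revision with probability at least $1/2$. The number of presented sets is $\sum_{j=1}^k(1+\lfloor\log_2j\rfloor)\ge\log_2k!$. Truncate the stream after $n$ records if it is longer.

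(c) Let $r=\lfloor k/64\rfloor$, and assume that $r\ge1$. Choose $2^r$ independent uniform subsets of $F$. For two of them, $|A\setminus B|$ is binomial with mean $k/4$. By Hoeffding's inequality, it is less than $k/8$ with probability at most $e^{-k/32}$. There are fewer than $2^{k/32}$ ordered pairs. So there is a family $\mathcal C_0$ of $2^r$ sets with $|A\setminus B|\ge k/8$ for all distinct $A,B\in\mathcal C_0$.

For $i=1,\ldots,r$, let $\mathcal C_i$ be a uniformly random half of $\mathcal C_{i-1}$. In phase $i=0,\ldots,r$, present every set that meets all members of $\mathcal C_i$ and has not been presented before. This uses at most $2^k$ records in total.

At the end of phase $i$, every member of $\mathcal C_i$ is consistent. A set $S$ that contains no member is inconsistent, because $F\setminus S$ has been presented. No member contains another, so the minimal consistent sets are exactly the members of $\mathcal C_i$.

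The set held at the end of phase $i-1$ is missing from $\mathcal C_i$ with probability $1/2$. In that case phase $i$ makes at least $k/4$ changes. The expected total is at least $rk/8$.
\end{proof}

\section{Discussion}

On growing data, the order of the features decides whether the number of CWC runs is exponential or nearly linear in $k$. Deterministic sorting gives no worst-case protection, and uniform shuffling leaves a superpolynomial number of runs. Adaptive reordering reaches $(1+o(1))k\ln k$ expected revisions, and no method that maintains a minimal consistent set can improve on this. The cost of a single encrypted run is unaffected by these results.

The upper bounds in Theorems~\ref{th:once}, \ref{th:flat} and~\ref{th:tree} use only three facts: $F$ stays consistent, supersets of consistent sets are consistent, and inconsistent sets stay inconsistent. They therefore hold for multi-valued features and classes as well. The lower bounds already hold for binary data.

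Two questions remain open. First, the optimal strategies keep a weight for each of the $k!$ orders, so they do not provide a faster protocol as they stand. We do not know whether a polynomial-time strategy can guarantee a number of revisions polynomial in $k$. Second, the $\Omega(k^2)$ bound on changes uses exponentially many records. For streams of length $k^c$ with fixed $c\ge2$, our results place the optimal number of changes only between $\Omega(k\log k)$ and $O(k^2)$.

\end{document}
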